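# Local Tests for Approximate (Bi)simulation of Smooth Interconnected Systems without Stability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper replaces the stability and gain conditions of compositional abstraction by a test on overlapping subnetworks. The components are discrete-time systems with Lipschitz derivatives, convex state sets and the state as output. They may be unstable and strongly coupled. Suppose that every subnetwork of diameter at most $R$ simulates the matching part of a deterministic model for $T$ steps, with precision $\varepsilon$ and despite additive errors of size $\eta$. We prove that the whole network then does so forever, provided $\eta$ is reduced by $O(\varepsilon\,\theta_G(R)+\varepsilon/T+\varepsilon^2)$. Here $\theta_G(R)$ measures how well the interconnection graph can be cut, and is $O(1/R)$ for rings, grids and planar graphs of any size. All three terms are needed. When the state constraints are inactive, a similar result holds for alternating bisimulation between a nondeterministic network and its perturbations. For deterministic networks on such graphs, we obtain a necessary and sufficient condition for all subnetworks and their composed grid abstractions to simulate each other with precision proportional to the mesh, uniformly in the network size.

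**Keywords:** Symbolic control, Compositional abstraction, Approximate composition, Interconnected systems

## 1. Introduction

Approximate simulation and bisimulation relations transfer proofs and controllers between a dynamical system and a simpler model (Girard and Pappas, 2007; Pola and Tabuada, 2009). A relation in one direction makes synthesis on the model sound. Relations in both directions also make it complete, up to their precision.

For a large network these relations must be established from its parts. Even for products of finite automata, checking simulation is EXPTIME-complete (Harel et al., 2002). Tazaki and Imura (2008) composed bisimilar abstractions of linear subsystems. Pola et al. (2016), Rungger and Zamani (2018) and Swikir and Zamani (2019) used small-gain conditions. Zamani and Arcak (2018) and Swikir et al. (2018) used dissipativity. Saoud et al. (2021) obtained one direction without such conditions through approximate composition, which lets each interconnection signal carry a bounded error. Belamfedel Alaoui et al. (2022) recovered both directions for incrementally input-to-state stable ($\delta$-ISS) components under a gain inequality, and Saharsh et al. (2026) extended this to stochastic systems.

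These conditions are only sufficient, and the two-sided results rest on incremental stability. Without it, completeness is known up to a perturbation of the dynamics (Liu, 2017), or through pairs of abstractions of monotone systems (Saoud et al., 2026). This leaves a basic question. Is there a compositional rule that needs no stability and that succeeds whenever the relation holds robustly?

This paper gives such a rule for smooth components with convex state sets and state outputs. It starts from approximate composition. If the network is cut into blocks and each block is simulated separately, the result is an approximate composition with errors of size $2\varepsilon$ on the cut wires. A small-gain condition serves to absorb these errors. We instead run many cuts at once and average the resulting strategies. Each wire is cut in few of them, so its error becomes a small fraction of $\varepsilon$. The contributions are as follows.

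- Theorem 1 shows that simulation of an arbitrary deterministic model by such a network is a local property, up to an explicit loss of robustness margin.
- Theorem 2 treats bisimulation through a single relation between a nondeterministic network and its perturbations, when the state constraints are inactive.
- Theorem 3 shows that each term of the loss in Theorem 1 has the right order. For the graph term, this holds on every graph.
- Theorem 4 characterizes the deterministic networks, on graphs that can be cut well, whose subnetworks all have bisimilar composed grid abstractions with a size-independent linear error. Bisimilarity here means simulation in both directions, as in Belamfedel Alaoui et al. (2022).

The tests do not grow with the network, but they can be large, and we make no claim about their practical cost.

Some ingredients have precedents elsewhere. Shifted cuts go back to Baker (1994). Slowly varying partitions of unity are used to localize lower bounds of linear operators (Špakula and Willett, 2017; Cheng et al., 2019). Tikhomirov (2015) derives Lipschitz shadowing of diffeomorphisms from finite-time estimates that dominate the Taylor remainder. The objects glued here are causal strategies in nonlinear games with hard constraints.

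## 2. Preliminaries and problem statement

**Notations:** $\|\cdot\|$ is the infinity norm or its induced matrix norm, and $\mathbb B$ is the closed unit ball. We write $X_J=\prod_{i\in J}X_i$ and set $1/\infty=0$. Every expectation $\mathbb E$ is a finite convex combination.

### 2.1 Transition systems and approximate relations

**Definition 1.** A transition system $S=(X,U^{ext},U^{int},\Delta,H)$ has states $X$, external and internal inputs, a set-valued transition map $\Delta$ and an output map $H$. Every state is initial. An input is a pair in $U^{ext}\times U^{int}$, and it is *admissible* at $x$ if it yields a successor. The system is *deterministic* if successors are unique.

**Definition 2.** Let $S_a$ and $S_b$ have outputs and inputs in common pseudometric spaces, and let $T\in\mathbb N\cup\{\infty\}$. We write $S_a\preccurlyeq_T^\varepsilon S_b$ if there are relations $\mathcal R_k\subseteq X_a\times X_b$, for integers $0\le k\le T$, such that:

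1. every $x_a$ is $\mathcal R_0$-related to some $x_b$;
2. related states have outputs within $\varepsilon$ of each other;
3. for $k<T$, $(x_a,x_b)\in\mathcal R_k$ and every input admissible at $x_a$, some input within $\varepsilon$ of it is admissible at $x_b$, and each resulting successor of $x_b$ is $\mathcal R_{k+1}$-related to some resulting successor of $x_a$.

We call $S_a$ the *leader* and $S_b$ the *follower*. For $T=\infty$ we omit the subscript. The union of the $\mathcal R_k$ is then an $(\varepsilon,\varepsilon)$-approximate alternating simulation relation in the sense of Saoud et al. (2021). Such relations compose, and their precisions add.

Following Belamfedel Alaoui et al. (2022), $S_a\approx^\varepsilon S_b$ means that $S_a\preccurlyeq^\varepsilon S_b$ and $S_b\preccurlyeq^\varepsilon S_a$. If one relation and its inverse serve for both, we say that it holds *through a single relation*. This is the classical notion of alternating bisimulation.

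### 2.2 Interconnected systems

Let $G$ be an undirected graph on $I=\{1,\dots,N\}$, and let $\mathcal N(i)$ be the set of neighbours of $i$. The components are
$$x_i^+=f_i\big(x_i,(x_j)_{j\in\mathcal N(i)},u_i,w_i\big),\tag{1}$$
with $x_i\in X_i$, control $u_i\in U_i$ and disturbance $w_i\in W_i$. A component may ignore some of its neighbours. The disturbance may include the wire errors of an approximate composition. We call (1) deterministic if each $W_i$ is a single point.

**Assumption 1.** The sets $X_i$ and $W_i$ are compact and convex. Each $U_i$ is a finite union of compact convex pieces at mutual distances greater than $\varepsilon_0$. On the convex hull of its domain, $f_i$ is differentiable, $\|Df_i\|\le\Gamma$ with $\Gamma\ge1$, and $Df_i$ is $L$-Lipschitz.

Both finite and convex input sets are covered. Throughout, $0<\varepsilon\le\varepsilon_0$. Taylor's formula gives
$$\|f_i(y')-f_i(y)-Df_i(y)(y'-y)\|\le\tfrac L2\|y'-y\|^2.\tag{2}$$

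For $\eta\ge0$, let $S_i^\eta$ be the transition system with state and output $x_i$, external input $u_i$ and internal input $b\in X_{\mathcal N(i)}$. Its successor set is
$$f_i(x_i,b,u_i,W_i)+\eta\mathbb B$$
if this set lies in $X_i$. Otherwise the input is not admissible. We call $\eta$ the *margin* and write $S_i=S_i^0$.

For $J\subseteq I$, the *subnetwork* $S_J^\eta$ is the synchronous product of the $S_i^\eta$ with $i\in J$. The wire from $j\in\mathcal N(i)$ to $i\in J$ carries the output of $j$ if $j\in J$. Otherwise the wire is *open*, and its value is an internal input ranging over the outputs of $j$. An input is admissible if it is admissible for every component. Thus $S_I$ is the whole network.

A *model* is a family of deterministic transition systems $A_i$ on the same graph, composed in the same way into $A_J$. The state set of $A_i$ is arbitrary, and its outputs lie in $X_i$. Its external inputs are elements of $U_i$, possibly carrying labels that the pseudometric ignores. No regularity is assumed. Finite abstractions and reduced-order models are examples. Ordinary simulation of a nondeterministic model is included by putting the chosen successor in the label.

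The problem is to establish relations for $S_I$ from tests whose size does not depend on $N$.

## 3. Cutting the interconnection graph

**Definition 3.** An *$R$-window* is a nonempty set of vertices whose pairwise distances in $G$ are at most $R$. The number $\theta_G(R)$ is the least $\theta$ for which some random partition of $I$ into $R$-windows separates the endpoints of each edge with probability at most $\theta$.

**Proposition 1.** Let $R\ge1$.

- For a ring, $\theta_G(R)\le2/(R+1)$. For a $d$-dimensional rectangular grid, $\theta_G(R)\le d/R$.
- For graphs excluding a fixed minor, in particular planar graphs, $\theta_G(R)\le c/R$, where $c$ depends only on the minor (Klein et al., 1993; Fakcharoenphol and Talwar, 2003).
- For every graph, $\theta_G(R)=O(\log N/R)$ (Bartal, 1996).

*Proof.* The last two statements are the cited decomposition theorems. A ring with $N\le2R+1$ needs no cut. A longer one is split into $\lceil N/(R+1)\rceil$ arcs of at most $R+1$ vertices, rotated uniformly. A grid is split into uniformly shifted cubes of side $\lfloor R/d\rfloor+1$. □

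For classes of bounded degree, uniform convergence of $\theta_G(R)$ to zero is a form of Property A; see Elek (2021).

## 4. Compositional (bi)simulation from local tests

Assumption 1 holds throughout this section. Given $R$, $T$ and $\varepsilon$, put
$$\theta=\theta_G(R)+\frac1T,\qquad e_1=2\Gamma\theta\varepsilon+L\varepsilon^2.\tag{3}$$

### 4.1 Approximate simulation

**Theorem 1.** Let $A$ be a model and let $\eta\ge e_1$. Suppose that
$$A_J\preccurlyeq_T^\varepsilon S_J^\eta\quad\text{for every $R$-window }J.\tag{4}$$
Then, for every $K\subseteq I$,
$$A_K\preccurlyeq^\varepsilon S_K^{\eta-e_1}.$$
If moreover (1) is deterministic and $A_i=S_i$, then $S_K\preccurlyeq^{s\varepsilon}S_K^{s(\eta-e_1)}$ for every $s\in(0,1]$.

*Proof.* We prove both claims together, taking $s=1$ for the first. We describe a strategy for the follower. The pairs of states that can occur at time $k$ under this strategy form the required relation $\mathcal R_k$.

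*Step 1: virtual followers.* Let $P$ be a random partition attaining $\theta_G(R)$. Let $\tau$ be independent of $P$ and uniform on $\{1,\dots,T\}$, and put $\omega=(P,\tau)$. The *blocks* of $\omega$ are the nonempty intersections of $K$ with the members of $P$. They are $R$-windows. The *restart times* of $\omega$ are $\tau,\tau+T,\dots$. If $T=\infty$, we omit $\tau$ and there are no restarts.

For each window $J$, fix relations $\mathcal R_m^J$ witnessing (4). Let $q$ be the leader's state and $x\in X_K$ its output. For each $\omega$ we maintain a virtual state $z^\omega\in X_K$ with $(q_J,z_J^\omega)\in\mathcal R_m^J$ on every block $J$. Here $m$ counts the steps since the last start or restart. The real follower's state will satisfy
$$z=x+s\,\mathbb E(z^\omega-x).\tag{5}$$
By convexity, (5) implies $z\in X_K$ and $\|z-x\|\le s\varepsilon$. At time $0$, choose the $z^\omega$ by condition 1 of Definition 2 and define $z$ by (5).

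*Step 2: the input.* Suppose that (5) holds at the current time. If this is a restart time of $\omega$, first replace $z^\omega$ by a fresh state given by condition 1. Equation (5) still refers to the states before replacement. Now $m<T$ for every $\omega$.

An admissible input of $A_K$ induces an admissible input of $A_J$ on each block, where the open wires of $J$ carry the values that they have in $A_K$. Each block answers by condition 3. If $u$ is the leader's external input and $u^\omega$ collects the answers, the real follower uses
$$u+s\,\mathbb E(u^\omega-u).$$
It uses the same formula on the open wires of $K$. Since $u_i^\omega$ lies in the same convex piece of $U_i$ as $u_i$, these values belong to the input sets. They are within $s\varepsilon$ of the leader's values.

*Step 3: the residual.* Fix $i\in K$ and $w_i\in W_i$. Let $y$, $y^\omega$ and $y'$ be the arguments of $f_i$ formed from $w_i$ and the outputs, wire values and inputs of the leader, the virtual follower and the real follower, respectively. Then $\|y^\omega-y\|\le\varepsilon$. Put $\bar y=y+s\,\mathbb E(y^\omega-y)$.

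The vectors $y'$ and $\bar y$ can differ only in the entries for the states $j\in K\cap(\mathcal N(i)\cup\{i\})$. Such an entry of $y^\omega$ equals the $z_j^\omega$ of (5), unless $\omega$ restarts now or $P$ separates $i$ from $j$. This event has probability at most $\theta$. When it occurs, both values are still within $\varepsilon$ of $x_j$. Hence
$$\|y'-\bar y\|\le2s\theta\varepsilon.\tag{6}$$
Define
$$r_i=\frac{f_i(y')-f_i(y)}s-\mathbb E\big(f_i(y^\omega)-f_i(y)\big).$$
By (6), replacing $y'$ by $\bar y$ changes $r_i$ by at most $2\Gamma\theta\varepsilon$. After this replacement, the linear terms of the expansions at $y$ cancel. By (2),
$$\|r_i\|\le2\Gamma\theta\varepsilon+\tfrac L2s\varepsilon^2+\tfrac L2\varepsilon^2\le e_1.$$

*Step 4: the successor.* Consider any $w\in W_K$ and any $d$ with $\|d\|\le s(\eta-e_1)$. Give the virtual followers the successors
$$z_i^{\omega+}=f_i(y^\omega)+r_i+d_i/s.$$
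Since $\|r_i+d_i/s\|\le\eta$, these are successors in $S_J^\eta$ on every block. They therefore lie in $X_J$ and are $\mathcal R^J_{m+1}$-related to the leader's unique successor. Moreover,
$$f_i(y')+d_i=(1-s)f_i(y)+s\,\mathbb Ez_i^{\omega+}.$$
The first term on the right vanishes if $s=1$. In the second claim, $f_i(y)$ is the leader's successor. In both cases (5) holds at the next time. In particular $f_i(y')+d_i\in X_i$ for all $w$ and $d$, so the input of Step 2 is admissible. □

**Remark 1.** Conversely, if $A_K\preccurlyeq^\varepsilon S_K^\eta$ for all $K$, then (4) holds. The best margin common to all subnetworks is thus determined by the windows, up to $e_1$.

Fix $R$, a finite $T$ and a degree bound, and suppose that all data are given by semialgebraic formulas of bounded length. There are then $O(N)$ windows. Each test in (4) is a first-order sentence over the reals of bounded length, hence decidable (Tarski, 1951). So $O(N)$ bounded computations either certify the margin $\eta-e_1$ for every subnetwork or exhibit a subnetwork that lacks the margin $\eta$.

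**Remark 2.** A converse also holds for the closed network alone, provided that $T$ is finite and each $A_i$ has an admissible external input for every state and internal input. Let $J^+$ be the set of vertices within distance $T+1$ of $J$. Modify (4) by taking $A_{J^+}$ as the leader and comparing values only on $J$ and its open wires. The proof above applies to this test with $K=I$, because each block is only shown part of a run of $A_I$.

The modified test follows from $A_I\preccurlyeq^\varepsilon S_I^\eta$. Indeed, a run of $A_{J^+}$ can be turned, step by step, into a run of $A_I$ that agrees with it at time $k$ within distance $T+1-k$ of $J$. One copies the inputs within distance $T-k$ and uses any admissible inputs elsewhere. The global follower, restricted to $J$, then passes the test.

### 4.2 Approximate alternating bisimulation

The preceding proof uses one leader trajectory for all virtual followers. In a bisimulation the lead changes sides, and different blocks match disturbances differently, so no common trajectory exists. We therefore average differences of trajectories and use the restarts to limit their drift.

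In this subsection the state constraints are inactive:
$$f_i(y)+\eta\mathbb B\subseteq X_i\quad\text{for all $i$ and all arguments }y.\tag{7}$$
Write $f_J(x,a,w)$ for the update map of a subnetwork, where $a$ collects its external inputs and open wires.

**Definition 4.** The subnetwork $S_J$ is *$(\varepsilon,\eta)$-robustly self-bisimilar for $T$ steps* if there are relations $\mathcal R_k\subseteq X_J\times X_J$ with the following properties. Both projections of $\mathcal R_0$ equal $X_J$, and related states are within $\varepsilon$. For $k<T$ and $(x,z)\in\mathcal R_k$, the inclusion
$$\big(f_J(x,a,w),\ f_J(z,a',w')+d\big)\in\mathcal R_{k+1}$$
holds under each of the quantifier orders
$$\text{(F)}\ \ \forall a\,\exists a'\,\forall w'\,\exists w\,\forall d,\qquad\text{(B)}\ \ \forall a'\,\exists a\,\forall w\,\exists w'\,\forall d,$$
subject to $\|a-a'\|\le\varepsilon$, $\|w-w'\|\le\varepsilon$ and $\|d\|\le\eta$.

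**Theorem 2.** Let $T$ be finite, let (7) hold, and suppose that
$$\eta\ge e_2:=2\Gamma\theta\varepsilon+3L\Gamma^T\varepsilon^2.$$
If $S_J$ is $(\varepsilon,\eta)$-robustly self-bisimilar for $T$ steps for every $R$-window $J$, then every $S_K$ is $(s\varepsilon,s(\eta-e_2))$-robustly self-bisimilar for infinitely many steps, for every $s\in(0,1]$.

*Proof.* Use $\omega$, its blocks and its restart times as before. For each $\omega$ we maintain a pair $(x^\omega,z^\omega)$, related on every block, such that the real pair satisfies
$$z-x=s\,\mathbb E(z^\omega-x^\omega).\tag{8}$$
This implies $\|z-x\|\le s\varepsilon$. Given an initial $x$, set $x^\omega=x$, choose related $z^\omega$, and define $z$ by (8). Given an initial $z$, proceed symmetrically. In both cases the new state lies in $X_K$ by convexity, and $\|x^\omega-x\|\le2\varepsilon$. At a restart, replace the virtual pair by a blockwise $\mathcal R_0$-related pair whose first member is the current $x$.

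In a round of type (F), pass $a$ to the blocks. A wire entering a block from $j\in K$ is given the value $x_j$. On the external inputs and the open wires of $K$, answer with $a'=a+s\,\mathbb E(a'^\omega-a)$. Then pass $w'$ to the blocks and answer with $w=w'+s\,\mathbb E(w^\omega-w')$. In a round of type (B), exchange the primed and unprimed quantities, and give the wires between blocks the values $z_j$. All real answers lie in their sets and are within $s\varepsilon$ of the challenges.

Fix $i$. Let $y,y'$ be the arguments of $f_i$ on the two real sides, and let $y^\omega,y'^\omega$ be the virtual ones. Then $\|y'-y\|\le s\varepsilon$ and $\|y'^\omega-y^\omega\|\le\varepsilon$. The argument for (6), applied to differences, gives
$$\|y'-y-s\,\mathbb E(y'^\omega-y^\omega)\|\le2s\theta\varepsilon.\tag{9}$$

The entries of $y^\omega$ for inputs, disturbances and open wires of the block are within $2\varepsilon$ of those of $y$. Neither $x$ nor $x^\omega$ receives an additive error. By induction, $\|x^\omega-x\|\le2\Gamma^m\varepsilon$ after $m$ steps from a start or restart. Since $m<T$ whenever a move is made,
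$$\|y^\omega-y\|\le2\Gamma^{T-1}\varepsilon.\tag{10}$$

Define
$$r_i=\frac{f_i(y')-f_i(y)}s-\mathbb E\big(f_i(y'^\omega)-f_i(y^\omega)\big),$$
and linearize both differences with the matrix $Df_i(y)$. By (9), the linear part has norm at most $2\Gamma\theta\varepsilon$. The first remainder is at most $Ls\varepsilon^2/2$. By (10) and integration along the segment from $y^\omega$ to $y'^\omega$, the second is at most $L\varepsilon(2\Gamma^{T-1}\varepsilon+\varepsilon/2)$. Hence $\|r_i\|\le e_2$.

The real error $d$ is chosen last and satisfies $\|d\|\le s(\eta-e_2)$. Give every virtual pair the error $r+d/s$, whose norm is at most $\eta$. The virtual pairs remain related, and (8) holds at the next time by the definition of $r$. All states remain in $X_K$ by (7). □

### 4.3 Sharpness of the loss

**Theorem 3.** Let each $A_i$ have one state, with output $0$ and a self-loop with input $0$. In each case below there is a deterministic network satisfying Assumption 1 and (4), for which $A_I\preccurlyeq^\varepsilon S_I^{\eta'}$ fails for every $\eta'>0$.

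- (a) $G$ is any graph with $\theta_G(R)>0$, and $T=\infty$, $\Gamma=3$, $L=0$, $\eta=\theta_G(R)\varepsilon/13$.
- (b) $G$ is an odd ring with $N>2R+1$, and $T=\infty$, $\Gamma=1$, $0<L\le1/\varepsilon$, $\eta=L\varepsilon^2/8$.
- (c) $N=1$, $T$ is finite, and $\Gamma=1$, $L=0$, $\eta=\varepsilon/T$.

*Proof.* See Appendix A.1. □

For linear networks with $\Gamma=3$ and $T=\infty$, the worst loss on any given graph therefore lies between $\theta_G(R)\varepsilon/13$ and $6\theta_G(R)\varepsilon$. On a class of graphs, this loss tends to zero as $R$ grows exactly when $\theta_G(R)\to0$ uniformly.

### 4.4 Compositional finite abstractions

Fix a mesh $h>0$ and put $\rho=(2\Gamma+1)h$ and $C=4\Gamma+2$. Choose finite $h$-nets $\hat X_i\subseteq X_i$, $\hat U_i\subseteq U_i$ and $\hat B_i\subseteq X_{\mathcal N(i)}$, independently for each component. These are the states, external inputs and internal inputs of $\hat S_i$. Write $F=f_i(\hat x_i,\hat b_i,\hat u_i,W_i)$. The input is admissible if $F+\rho\mathbb B\subseteq X_i$, and its successors are the points of $\hat X_i$ within $\rho+h$ of $F$.

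Let $\hat S_K$ be the approximate composition with parameter $h$. Component $i$ may receive any $\hat b_i\in\hat B_i$ within $h$ of its wire values, and open wires range over the sets $X_j$. An input is admissible if it is admissible for all these choices.

**Proposition 2.** For every $K$, we have $S_K^{Ch}\preccurlyeq^h\hat S_K\preccurlyeq^hS_K^h$.

*Proof.* See Appendix A.2. □

**Theorem 4.** Consider a family of networks satisfying Assumption 1 with common $\Gamma$, $L$ and $\varepsilon_0$, on graphs with $\sup_G\theta_G(R)\to0$. Use this supremum in (3).

(a) If the networks are deterministic, the following are equivalent.

1. There are $\kappa,h_0>0$ such that $\hat S_K\approx^{\kappa h}S_K$ for every network, every $K$ and every mesh $h\le h_0$.
2. There are finite $R,T$, a precision $\varepsilon$ and a margin $\eta>e_1$ such that $S_J\preccurlyeq_T^\varepsilon S_J^\eta$ for every $R$-window of every network.

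Under statement 2, one may take
$$\kappa=1+\frac{C\varepsilon}{\eta-e_1},\qquad h_0=\frac{\eta-e_1}C.\tag{11}$$

(b) Suppose that the networks, deterministic or not, satisfy the hypotheses of Theorem 2 with common parameters and $\eta>e_2$. Then statement 1 holds through a single relation, with $e_2$ in place of $e_1$ in (11).

*Proof.* (a) Assume statement 2 and put $s=Ch/(\eta-e_1)$. Theorem 1 and Proposition 2 give
$$S_K\preccurlyeq^{s\varepsilon}S_K^{Ch}\preccurlyeq^h\hat S_K\preccurlyeq^hS_K^h\preccurlyeq^0S_K,$$
which proves statement 1.

Conversely, statement 1 and Proposition 2 give $S_J\preccurlyeq^{(\kappa+1)h}S_J^h$ for every $J$. Take $\varepsilon=(\kappa+1)h$ and $\eta=h$. Then
$$e_1/\eta=2\Gamma\theta(\kappa+1)+L(\kappa+1)^2h,$$
which is less than $1$ for large $R,T$ and small $h$.

(b) See Appendix A.3. □

**Remark 3.** For Lipschitz components, the gain inequality of Belamfedel Alaoui et al. (2022), with the gains computed there, forces the Lipschitz constants in the state and in the internal input to have a sum $\lambda<1$. Under (7), the relation $\|x-z\|\le\varepsilon$ then satisfies Definition 4 with margin $(1-\lambda)\varepsilon$, by copying all inputs and disturbances. That condition is thus one particular way to pass the test. It works on any graph and without differentiability, whereas Theorem 4 does not require $\lambda<1$.

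## 5. Case study: Traffic flow model

### 5.1 Model description

Consider a ring road with $N\ge3$ sections,
$$x_i^+=(1-q)x_i-\varphi(x_i)+\varphi(x_{i-1})+u_i+w_i.$$
Here $x_i$ is the density, $\varphi$ the flow to the next section, $q$ the exit ratio, $u_i$ the ramp flow and $w_i$ an uncontrolled inflow. We seek abstractions whose precision does not depend on $N$, in two regimes.

### 5.2 Saturating flow with traffic signals

Let $u_i\in\{0,8\}$ and $w_i\in[\underline w,\overline w]$ with $\underline w>0$. Let $\varphi$ have a Lipschitz derivative, with $\varphi(0)=0$, $\varphi\le\bar\varphi$ and $0\le\varphi'\le a\le1-q$. Take $X_i=[0,\bar x]$ with $q\bar x>\bar\varphi+8+\overline w$, so that (7) holds for small $\eta$. If $\varphi'$ takes both the values $0$ and $a>q$, the constant of Remark 3 is $1-q+a>1$, and the gain inequality fails.

On a window, copy all inputs, open wires and disturbances. The difference of two states is then multiplied by a nonnegative matrix with column sums at most $1-q$ and row sums at most $2$. By the Riesz–Thorin inequality, its $\ell^p$ norm is at most $\lambda_p=(1-q)^{1/p}2^{1-1/p}$. Fix $p>1$ with $\lambda_p<1$. A window has at most $2R+1$ sections, so the relation $\|x-z\|_p\le\varepsilon$ satisfies Definition 4 with
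$$\eta=\frac{(1-\lambda_p)\,\varepsilon}{(2R+1)^{1/p}}.$$
This margin decays with $R$, but more slowly than $1/R$. With $T=R$ we have $e_2/\varepsilon\le6\Gamma/R+3L\Gamma^R\varepsilon$. Hence $\eta>e_2$ if $R$ is large and $\varepsilon$ is then chosen small. Theorem 4(b) gives abstractions that are bisimilar through a single relation, with precision $\kappa h$ for every $N$.

### 5.3 Congested flow with ramp metering

Now let $q=0$, $w_i=0$, $X_i=[0,40]$, $u_i\in[-8,8]$ and $\varphi(x)=\frac79x(1-x/40)$. Under $u=0$ every uniform density is an equilibrium, so the network is not incrementally asymptotically stable. Above density $20$ we have $1-\varphi'>1$, so no component is $\delta$-ISS.

With $\xi_i=x_i-20$, the dynamics read
$$\xi_i^+=g_i(\xi)+u_i,\qquad g_i(\xi)=\xi_i+\tfrac7{360}(\xi_i^2-\xi_{i-1}^2),$$
and $g_i$ is $\frac{23}9$-Lipschitz. Fix $\sigma\in(0,1]$ and put $\eta=2\sigma/23$. The follower keeps its centred state $\zeta$ within $\eta$ of $(1-\sigma)\xi$. It scales the centred values of the open wires by $1-\sigma$ and applies
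$$v_i=(1-\sigma)\big(g_i(\xi)+u_i\big)-g_i(\zeta).$$
Since $|(1-\sigma)g_i(\xi)-g_i((1-\sigma)\xi)|\le70\sigma/9$, we get
$$|v_i-(1-\sigma)u_i|\le\tfrac{70}9\sigma+\tfrac{23}9\eta=8\sigma.$$
Thus $|v_i|\le8$ and $|v_i-u_i|\le16\sigma$. The successors $(1-\sigma)\xi^++\eta\mathbb B$ respect the state constraints, and $\|\zeta-\xi\|\le20\sigma+\eta=231\eta$.

Therefore $S_J\preccurlyeq^{231\eta}S_J^\eta$ for all $\eta\le2/23$, and the equivalent statements of Theorem 4(a) hold. Here the strategy is explicit and works for every $J$. The example shows that the characterized class contains nonlinear networks with unstable components.

## 6. Conclusion

For smooth networks with convex state sets and state outputs, robust approximate simulation can be verified on bounded subnetworks over a bounded horizon. The loss of margin is governed by the cuts of the graph, the horizon and the curvature of the dynamics, and each contribution is unavoidable. On rings, grids and planar graphs, this gives an exact condition for deterministic networks and their subnetworks to have bisimilar composed grid abstractions with a size-independent linear error. Nondeterministic networks are covered by a sufficient condition when their state constraints are inactive. Extending Theorem 2 to active state constraints remains open.

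## Appendix A. Proofs

### A.1 Proof of Theorem 3

All state and input sets below lie in $\varepsilon\mathbb B$. Following the zero model therefore amounts to always having an admissible input.

**(a)** Write $\vartheta=\theta_G(R)$. By the minimax theorem, there are edge weights $c_{ij}=c_{ji}\ge0$, of total weight $1$, such that every partition into $R$-windows cuts weight at least $\vartheta$. Set $c_{ij}=0$ on non-edges, and let $c(E,E')$ be the weight between two disjoint sets.

There is a nonempty $V\subseteq I$ such that every $R$-window $E\subseteq V$ satisfies
$$c(E,V\setminus E)>\frac\vartheta4\sum_{i\in E}c_i,\qquad c_i:=\sum_{j\in V}c_{ij}.\tag{12}$$
Otherwise, start from $V=I$ and repeatedly remove a window violating (12). This produces a partition that cuts weight at most $2\cdot\vartheta/4<\vartheta$, a contradiction. Taking singletons in (12) shows that $c_i>0$ on $V$.

For $i\notin V$, take $x_i^+=0$ on $[-\varepsilon,\varepsilon]$. For $i\in V$, take states $p_i,q_{ij}$ and inputs $u_{ij}$ in $[-\varepsilon,\varepsilon]$, where $j\in\mathcal N(i)\cap V$, with
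$$p_i^+=p_i+\sum_j\frac{c_{ij}}{c_i}(q_{ji}-q_{ij}),\qquad q_{ij}^+=u_{ij}.$$
The unperturbed network conserves $\sum_ic_ip_i$. A constant error $\eta'>0$ on every $p_i$ makes this sum grow without bound, so the whole network has no positive margin.

Now consider a window $J$. The components outside $V$ tolerate any margin up to $\varepsilon$, so we may assume $J\subseteq V$. Set the open wires to zero. Then $p^+=p+Dq$ for a matrix $D$ with $\|D\|\le2$.

We claim that $D\mathbb B\supseteq\frac\vartheta4\mathbb B$. Take $g\in\mathbb R^J$, extend it by zero to $V$, and put $E_t=\{i:|g_i|>t\}\subseteq J$. Then
$$\max_{\|q\|\le1}\sum_{i\in J}c_ig_i(Dq)_i=\sum_{i\in J}\sum_{j\in V}c_{ij}|g_i-g_j|\ge\int_0^\infty c(E_t,V\setminus E_t)\,dt\ge\frac\vartheta4\sum_{i\in J}c_i|g_i|,$$
where the last step uses (12). This compares the support functions of the two convex sets and proves the claim.

Start at zero. At each step put $y=p+Dq$, and choose $u$ with $Du=-y$ and $\|u\|\le4\|y\|/\vartheta$. If $d$ and $d'$ are the errors on $p$ and $q$, then
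$$p^+=y+d,\qquad q^+=u+d',\qquad y^+=d+Dd'.$$
Thus $\|y\|\le3\eta$, $\|p\|\le4\eta$, $\|u\|\le12\eta/\vartheta$ and $\|q\|\le13\eta/\vartheta$ at all times. All constraints hold for $\eta=\vartheta\varepsilon/13$.

**(b)** Take $(p_i,q_i)\in[-\varepsilon,\varepsilon]\times[-\varepsilon,0]$ and $u_i\in[-\varepsilon,\varepsilon]$, with
$$p_i^+=u_i,\qquad q_i^+=\tfrac L2p_ip_{i+1}.$$
On an odd ring some product $p_ip_{i+1}$ is nonnegative, so no input is admissible with a positive margin.

A window is a proper subset of the ring, hence a disjoint union of arcs. Along each arc, give the initial $p_i$, the inputs $u_i$ and the final open wire the alternating values $\pm3\varepsilon/4$. Since $\eta\le\varepsilon/8$, the signs persist and $\varepsilon/2\le|p_i|\le\varepsilon$. Hence $\frac L2p_ip_{i+1}\in[-L\varepsilon^2/2,-L\varepsilon^2/8]$. Adding an error of size at most $\eta=L\varepsilon^2/8$ leaves this value in $[-\varepsilon,0]$.

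**(c)** Take $x^+=x$ on $[-\varepsilon,\varepsilon]$. From $0$, it tolerates errors of size $\varepsilon/T$ for $T$ steps. It tolerates no constant positive error forever. □

### A.2 Proof of Proposition 2

Both statements use the relation $\|x-\hat x\|\le h$ and equal values on the open wires. Suppose that $\|u-\hat u\|\le h$. Every $\hat b_i$ allowed by the composition is within $2h$ of the concrete wire values $b_i$. Hence, for each $w_i$,
$$\|f_i(x_i,b_i,u_i,w_i)-f_i(\hat x_i,\hat b_i,\hat u_i,w_i)\|\le2\Gamma h.\tag{13}$$

Let $u$ be admissible in $S_K^{Ch}$, and choose $\hat u$ within $h$ of it. By (13),
$$F+(\rho+h)\mathbb B\subseteq f_i(x_i,b_i,u_i,W_i)+Ch\mathbb B\subseteq X_i.$$
So $\hat u$ is admissible, and each abstract successor is itself a successor in $S_K^{Ch}$.

Conversely, let $\hat u$ be admissible in $\hat S_K$. Take $u=\hat u$ and any allowed $\hat b_i$. By (13),
$$f_i(x_i,b_i,u_i,W_i)+h\mathbb B\subseteq F+\rho\mathbb B\subseteq X_i.$$
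So $u$ is admissible in $S_K^h$. Each of its successors has a net point within $h$, and that point is an abstract successor. □

### A.3 Proof of Theorem 4(b)

Put $s=Ch/(\eta-e_2)$. Theorem 2 gives relations with precision $s\varepsilon$ and margin $Ch$. Let $\mathcal R$ be their union. Relate $x$ to $\hat x$ if some $z$ satisfies $(x,z)\in\mathcal R$ and $\|z-\hat x\|\le h$. Every concrete and every abstract state has a partner, and partners are within $s\varepsilon+h=\kappa h$. By (7), all inputs are admissible in both systems.

Suppose that $S_K$ leads with $a$. Take $a'$ from (F) and round its external part to the net. By (13), each abstract successor has the form $f_K(z,a',w')+d$ with $\|d\|\le Ch$. Order (F) then supplies a concrete successor related to it.

Suppose that $\hat S_K$ leads with $a'$. Take $a$ from (B). For each concrete disturbance $w$, order (B) with $d=0$ supplies $w'$ such that $f_K(x,a,w)$ is $\mathcal R$-related to $z^+=f_K(z,a',w')$. By (13), a net point within $h$ of $z^+$ is an abstract successor, and it is related to $f_K(x,a,w)$.

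In both cases the inputs differ by at most $\kappa h$. □
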